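# Rank-Constrained Least Squares in Few-shot Multi-Task Learning: Cauchy Tails and a Superlinear Task Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Subspace Pursuit (`Meta-SP`) is designed to compute the rank-constrained least squares fit of $T$ linear regression tasks whose coefficients share an $s$-dimensional subspace of $\mathbb R^d$. We determine how good that fit is when each task has a fixed number $m>s$ of samples. Under Gaussian designs, the solution exists with high probability, is unique, and recovers the subspace at the optimal rate $\sqrt{d/T}$ up to logarithms. Its coefficients, however, have Cauchy tails and no mean. Their squared error per task is $1+d^{m-s}/T^{m-s-1}$, with upper and lower bounds that match up to logarithms. About $d$ tasks therefore suffice for the subspace, while the coefficients are worse than the zero estimate until $T$ is about $d^{1+1/(m-s-1)}$. Below this threshold, the solution cannot be a linearly stable fixed point of `Meta-SP` unless the step size is at most about $1/d$.

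**AMS subject classifications:** 62J05, 62H12, 90C26.

## 1 Introduction

When many regression problems each come with a handful of observations, one tries to learn what they have in common. In the Hard Parameter Sharing (HPS) linear model, task $t\in[T]$ supplies a design $X_t\in\mathbb R^{m\times d}$ and responses

$$y_t=X_t\theta_t^*+\sigma\varepsilon_t,\qquad \theta_t^*=B^*w_t^*. \tag{1.1}$$

Here $B^*\in\mathbb R^{d\times s}$ has orthonormal columns and is common to all tasks. The matrix $\Theta^*=[\theta_1^*,\dots,\theta_T^*]^\top$ has rank at most $s$, so Gaussian maximum likelihood leads to

$$\min_{\operatorname{rank}(\Theta)\le s}\ \sum_{t=1}^T|y_t-X_t\theta_t|^2. \tag{1.2}$$

Zhang, Liu and Zhang [1] proposed `Meta-SP` to solve exactly this problem, with no penalty or norm constraint, and ran it with $m$ close to $s$. In their experiments with small $m$, `Meta-SP` stopped after a preset number of iterations does much better than alternating minimization, which fits the same model by least squares. This raises a question about the target itself: *if (1.2) were solved exactly, would the answer be any good?*

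### Related Work

Du et al. [2] analyze the global minimizer of (1.2), but require $m\gtrsim d$. The recent gradient method of Ding et al. [3] assumes that each design is a near-isometry on $\mathbb R^d$, which also forces $m\ge d$.

Guarantees for smaller $m$ modify the estimator. Tripuraneni et al. [4] study a regularized factorization on a bounded set. Thekumparampil et al. [5] split the data, and either let $m$ grow with $\log T$ or discard ill-conditioned tasks. Boursier et al. [6] penalize the trace norm. The closest result is due to Even and Massoulié [7]. They add a bound on $\max_t|\theta_t|$ to (1.2) and obtain squared error $\tilde O(s(d+T)/(mT))$ per task. We show that this is false without the added bound.

The optimal subspace rate is $\sqrt{d/T}$ for fixed $m$ and $s$. Spectral estimators attain it up to logarithms [4, 8], and Cai et al. [9] sharpen the dependence on task diversity. We know of no earlier bound at this rate for (1.2) with fixed $m$.

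Two classical facts are also relevant. Low-rank least squares problems with missing data may have no minimizer [10]. Total least squares [11] and its econometric relative, limited information maximum likelihood, have Cauchy-type tails [12, 13].

### A Prelude to Our Approach and Our Contributions

The following heuristic explains the results but is not used in the proofs. Put $\eta=\sqrt{d/T}$. Tilting the subspace so that the reduced design $G_t=X_tB$ changes by $Q$ costs the other tasks about $\|Q\|_F^2/\eta^2$. Task $t$ therefore behaves as if it solved

$$\min_{w,Q}\ |y_t-(G_t+Q)w|^2+\|Q\|_F^2/\eta^2 .$$

This is total least squares, although the designs are observed without error. A task with $\sigma_{\min}(G_t)\lesssim\eta$ can bend the subspace until its reduced design is almost singular, and its coefficient then becomes very large.

We do not establish such a quadratic approximation. Our upper bound uses an exact shear identity of (1.2). Our lower bound modifies one task so that its coefficient becomes very large while the global optimum stays the same for all other tasks. It uses the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci argument [14]. We also control near-minimizers by perturbing the Gaussian noise, an idea familiar from the study of Gaussian landscapes [15].

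Our contributions are as follows.

1. For every fixed $m>s$, we prove existence, uniqueness and a near-optimal subspace rate for (1.2).
2. We determine the tails and the typical error of its coefficients, from above and from below.
3. We deduce a restriction on the step sizes for which the solution can be stable under `Meta-SP`.

### Organization of the Paper

Section 2 gives the assumptions, Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

### Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $G^+$ for the pseudoinverse, and $\sin\angle$ for the sine of the largest principal angle. Throughout,

$$k=m-s,\qquad \ell=\log T,\qquad \eta=\sqrt{d/T}.$$

Positive constants $c,C$ may change from line to line and never depend on $d$ or $T$. "With high probability" (w.h.p.) means with probability tending to one as $T\to\infty$.

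## 2 Problem setup and main assumptions

### 2.1 The statistical model

**Assumption 2.1.** The entries of all $X_t$ and $\varepsilon_t$ are independent $\mathcal N(0,1)$ variables, and $\sigma>0$.

**Assumption 2.2 (Task Diversity).** The $w_t^*$ are i.i.d. draws from a sub-Gaussian law $\mu$, independent of the designs and the noise, and $\mathbb E\,w_t^*w_t^{*\top}\succeq L_sI_s$ with $L_s>0$.

The choice $\mu=\mathcal N(0,I_s)$ is the one simulated in [1]. We fix $m>s\ge1$, $\sigma$ and $\mu$, take $T$ sufficiently large, and allow any dimension with

$$\log^3T\le d\le T/\log^{20}T. \tag{2.1}$$

As in [1], the coefficient error is $\mathbf{Dist}_1(\Theta,\Theta^*)=\|\Theta-\Theta^*\|_F^2/T$.

### 2.2 Failure of the Restricted Isometry Property

Let $\mathcal A(\Theta)=(X_t\theta_t)_{t\in[T]}$. A restricted isometry property for $\mathcal A/\sqrt m$ would give existence and stability of the solution of (1.2), and the analysis in [1] relies on one. The concentration argument there, however, treats a fixed subspace and is not uniform over subspaces.

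In fact the property fails whenever $m<d$, as also noted in [5]. If $0\ne x\in\ker X_1$, then $e_1x^\top$ has rank one and $\mathcal A(e_1x^\top)=0$. Even the existence of a solution therefore needs proof.

## 3 Main results

Assumptions 2.1 and 2.2 and condition (2.1) are in force from now on.

### 3.1 Theoretical analysis of the least squares solution

**Theorem 3.1.** *There is an event $\Omega$ of high probability on which (1.2) has exactly one solution $\hat\Theta$. This solution has rank $s$, and its row space $\hat B$ satisfies*

$$\sin\angle(\hat B,B^*)\le \ell^6\sqrt{d/T}.$$

The coefficients behave very differently, even on this event.

**Theorem 3.2.** *For every task $t$ and every $R\ge\sqrt{T/d}$,*

$$\ell^{-C}\,\frac{(d/T)^{k/2}}{R}\ \le\ \mathbb P\big(\Omega,\ |\hat\theta_t|>R\big)\ \le\ \ell^{C}\,\frac{(d/T)^{k/2}}{R}.$$

*In particular, $\mathbb E[\,|\hat\theta_t|\mathbf 1_\Omega]=\infty$.*

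These tails also determine the typical error.

**Theorem 3.3.** *Let $\mathcal R=d^k/T^{k-1}$. With high probability,*

$$\ell^{-C}(1+\mathcal R)\ \le\ \mathbf{Dist}_1(\hat\Theta,\Theta^*)\ \le\ \ell^{C}(1+\mathcal R).$$

*Moreover:*

*(a) If $\mathcal R\le\ell^{-C}$, which forces $k\ge2$, then $\mathbf{Dist}_1(\hat\Theta,\Theta^*)\to\sigma^2s/(k-1)$ in probability.*

*(b) If $\mathcal R\ge\ell^{C}$, then $\max_t|\hat\theta_t|^2\ge\ell^{-C}\|\hat\Theta\|_F^2$ w.h.p.*

### 3.2 A consequence for `Meta-SP`

One iteration of `Meta-SP` with step size $\gamma$ is

$$\Theta\mapsto\mathcal H_s\Big(\Theta+\frac\gamma m\mathcal A^*\big(Y-\mathcal A(\Theta)\big)\Big),$$

where $Y=(y_t)_t$ and $\mathcal H_s$ keeps the $s$ largest singular values. Call a fixed point *nondegenerate* if the matrix being truncated there has $\sigma_s>\sigma_{s+1}$.

**Corollary 3.4.** *If $\mathcal R\ge\ell^C$, then w.h.p. the following holds for every $\gamma\ge\ell^C/d$. If $\hat\Theta$ is a nondegenerate fixed point of `Meta-SP`, then the Jacobian of the iteration at $\hat\Theta$ has an eigenvalue below $-1$.*

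### 3.3 Remarks on the Main Theoretical Results

The limit in Theorem 3.3(a) is the risk of least squares with $B^*$ known. Hence for $T=d^\beta$ with $\beta>1$ and $m\ge s+2$, in probability,

$$\mathbf{Dist}_1(\hat\Theta,\Theta^*)\to\begin{cases}\infty,&\beta<1+\frac1{m-s-1},\\[4pt] \dfrac{\sigma^2s}{m-s-1},&\beta>1+\frac1{m-s-1}.\end{cases}$$

The threshold is $d^2$ tasks for $m=s+2$ and $d^{3/2}$ tasks for $m=s+3$. For $m=s+1$ the error is $d^{1+o(1)}$ for every $\beta>1$. By comparison, the zero matrix has bounded error.

Ill-conditioning of individual tasks does not explain this. With $B^*$ known, the least squares error has tail $R^{-(k+1)}$, which becomes lighter as $m$ grows. Fitting the subspace to the same data makes the tail $R^{-1}$ for every $m$.

## 4 Concluding Remarks

With few samples per task, the exact solution of (1.2) gives a good representation long before it gives good coefficients. In that range, norm constraints such as the one in [7] change the statistical rate.

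Our logarithmic exponents are not optimized and may depend on $m$ and $s$. The results do not cover $T\asymp d$, growing $m$, or non-Gaussian designs. They are asymptotic and concern the exact minimizer, so they make no claim about the early-stopped iterates reported in [1].

## Appendix A. Proofs

By rotation invariance, take $B^*$ to be the first $s$ coordinate vectors and write $X_t=[G_t,Z_t]$ with $G_t\in\mathbb R^{m\times s}$. Then $Z_t$ is independent of $(G_t,y_t)$. The pair $(G_t,y_t)$ has a continuous positive density, which is at most $C$ times the Gaussian density of $G_t$. Let $w_t^\circ=G_t^+y_t$, and let $\mathcal F_t$ consist of $Z_t$ and the data of all other tasks.

For an $s$-dimensional subspace $U$, let $\Pi_t(U)$ be the orthogonal projector onto $(X_tU)^\perp$. Put

$$r_t(U)=\Pi_t(U)y_t,\qquad F(U)=\sum_t|r_t(U)|^2,\qquad F^{(t)}=F-|r_t|^2,\qquad V=\inf_UF(U).$$

Thus $V$ is the optimal value of (1.2). We identify $\Delta\in\mathbb R^{(d-s)\times s}$ with the subspace $\{(w,\Delta w):w\in\mathbb R^s\}$, whose reduced design is $G_t+Z_t\Delta$. The true subspace $U^*$ is $\Delta=0$. Set

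$$\delta_0=\ell^6\eta,\qquad \kappa=\ell^8\eta,\qquad\rho=\ell^9\eta\le1/\ell,\qquad\mathbb D=\{\Delta:\|\Delta\|_F\le\delta_0\}.$$

We use three standard facts.

**(F1)** An $n\times s$ standard Gaussian matrix with fixed $n\ge s$ satisfies $\mathbb P(\sigma_{\min}\le x)\le Cx^{n-s+1}$. Indeed, on this event some column is within $\sqrt s\,x$ of the span of the others.

**(F2)** Consider a measurably parametrized VC-subgraph class of dimension $v$, bounded by $b$, with variances at most $\varsigma^2\le b^2$. For $T$ i.i.d. observations, the expected supremum of the absolute centered sums is at most

$$C\big[\varsigma\sqrt{Tv\log(Cb/\varsigma)}+bv\log(Cb/\varsigma)\big]$$

[16, Proposition 2.1]. Sets defined by boundedly many polynomial inequalities of bounded degree in $n$ real parameters form a class of VC dimension $O(n)$ [17].

**(F3)** Sets and functions defined from polynomial inequalities by quantifiers are semialgebraic. A semialgebraic set equals its interior up to a null set. A semialgebraic function on $\mathbb R^n$ is $C^2$ on an open semialgebraic set with null complement [18].

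### A.1 Proof of Theorem 3.1

Let $\xi_t\sim\mathcal N(0,I_m)$ be independent auxiliary vectors, and put $N_t(U)=\Pi_t(U^*)-\Pi_t(U)$.

**Lemma A.1.** *Let $(a_t,b_t)$ be $(y_t,y_t)$, $(y_t,\varepsilon_t)$, $(\varepsilon_t,\varepsilon_t)$ or $(\xi_t,\xi_t)$. For $\eta\le\delta\le1$,*

$$\mathbb E\sup_{\sin\angle(U,U^*)\le\delta}\Big|\sum_t\big(a_t^\top N_t(U)b_t-\mathbb E\,a_t^\top N_t(U)b_t\big)\Big|\le C\ell^3\delta\sqrt{dT}.$$

*For the last three pairs the means are zero.*

*Proof.* The means vanish because $\operatorname{tr}N_t(U)=0$ almost surely. Since $\|N_t\|\le1$ and $|a_t|,|b_t|$ are subexponential, discarding the terms with $|a_t||b_t|>C\ell^2$ changes the expectation by $O(1)$.

If $\delta\le1/2$, then $U$ is some $\Delta$ with $\|\Delta\|\le2\delta$, and

$$\|N_t(U)\|\le\min\Big\{1,\frac{\|Z_t\Delta\|}{\sigma_{\min}(G_t)}\Big\}\le\Big(1+\frac{\|Z_t\Delta\|}{\delta}\Big)\min\Big\{1,\frac\delta{\sigma_{\min}(G_t)}\Big\}.$$

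Independence and (F1) give $\mathbb E\|N_t(U)\|^2\le C\ell\delta^2$. This is trivial for $\delta>1/2$.

The projector $\Pi_t(U)$ is a fixed semialgebraic function of the $m\times s$ matrix $X_tB$, where $B$ is a basis of $U$. The class therefore has VC dimension $O(d)$. Apply (F2) with $b=C\ell^2$ and $\varsigma^2=\min\{C\ell^5\delta^2,b^2\}$, and use $d\le\delta\sqrt{dT}$. ∎

**Definition A.2.** The data are *regular* if the following hold.

- **(R1)** $|y_t|^2\le\ell^3$ for all $t$.
- **(R2)** Every $U$ with $F(U)\le V+3$ is some $\Delta\in\mathbb D$ with $\max_t\|Z_t\Delta\|\le\kappa$.
- **(R3)** For all $\Delta,\Delta'\in\mathbb D$, at least $T/5$ tasks satisfy $|r_t(\Delta)-r_t(\Delta')|\ge c\|\Delta-\Delta'\|_F$.
- **(R4)** For every nonempty $J\subset[T]$, the matrix $Z_J$ stacking $(Z_i)_{i\in J}$ satisfies $\|Z_J\|^2\le C(d+|J|\ell)$. If $|J|\le d/\ell^2+1$, then also $Z_JZ_J^\top\succeq(d/2)I$.

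**Proposition A.3.** *W.h.p. the data are regular, and remain so when any one pair $(G_t,y_t)$ is replaced by an arbitrary pair with $|y_t|^2\le\ell^3$.*

*Proof.* Property (R1) follows from subexponential tails. Property (R4) follows from the Gaussian singular value bounds with deviation $2\sqrt{|J|\ell}$ and a union bound over $J$.

*Step 1: separation.* Fix distinct $\Delta,\Delta'\in\mathbb D$ and drop the task index. Put $\Pi=I-GG^+$ and $A=Z(\Delta-\Delta')/\|\Delta-\Delta'\|_F$. The derivative of $G\mapsto(I-GG^+)y$ in direction $A$ is

$$-\Pi Aw^\circ-(G^+)^\top A^\top\Pi y,$$

and these two terms are orthogonal.

Given $(G,w^*)$, the vector $w^\circ$ is Gaussian with covariance at least $\sigma^2\|G\|^{-2}I$. Given $(G,y)$, the norm $|\Pi Aw^\circ|$ is $|(\Delta-\Delta')w^\circ|/\|\Delta-\Delta'\|_F$ times a $\chi_k$ variable. So there is a constant $K$, independent of $\Delta$ and $\Delta'$, such that with probability at least $1/2$,

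$$\|G\|,\|G^+\|,|y|,\|A\|\le K,\qquad\|Z\Delta\|,\|Z\Delta'\|\le K\delta_0,\qquad|\Pi Aw^\circ|\ge1/K.$$

On this event, Taylor's theorem and $\delta_0\to0$ give $|r(\Delta)-r(\Delta')|\ge\|\Delta-\Delta'\|_F/(2K)$. The events defined by this last inequality form a class of VC dimension $O(d)=o(T)$. By (F2), w.h.p. each occurs for at least $T/4$ tasks. This proves (R3), also after one replacement.

*Step 2: localization.* Let $\delta=\sin\angle(U,U^*)$. Given $\theta_t^*$, the vector $X_tP_{U^\perp}\theta_t^*+\sigma\varepsilon_t$ is isotropic Gaussian and independent of $\Pi_t(U)$. Hence

$$\mathbb E[F(U)-F(U^*)]=kT\,\mathbb E|P_{U^\perp}\theta_t^*|^2\ge kL_sT\delta^2.$$

Apply Lemma A.1 on $O(\ell)$ dyadic scales, followed by Markov's inequality. W.h.p., for all $U$,

$$F(U)-F(U^*)\ge kL_sT\delta^2-\ell^5T\eta\max\{\delta,\eta\}.$$

Since $T\eta^2=d\ge\ell^3$, every $U$ with $F(U)\le V+5\ell^3$ has $\delta\le C\ell^5\eta$ and so belongs to $\mathbb D$.

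*Step 3: the near-minimizers have small Gaussian width.* Let $\mathcal K=\{\Delta\in\mathbb D:F(\Delta)\le\inf_{\mathbb D}F+5\ell^3\}$. Write $\operatorname{gw}(\mathcal K)=\mathbb E_\Xi\sup_{\Delta\in\mathcal K}\langle\Xi,\Delta\rangle$ for a standard Gaussian matrix $\Xi$. Define

$$\Psi(Y)=\sup_{\Delta\in\mathbb D}\sum_ty_t^\top N_t(\Delta)y_t,\qquad\tau=\ell^{-3}d^{-1/2}.$$

Jointly with the designs, $Y+\tau\xi$ has the law of $Y+\tau'\varepsilon$, where $\tau'=\sqrt{\sigma^2+\tau^2}-\sigma\le C\tau^2$. Expanding the quadratic form and using Lemma A.1 with $\delta=\delta_0$ gives

$$\mathbb E\Psi(Y+\tau\xi)\le\mathbb E\Psi(Y)+C\tau^2\ell^9d.$$

Restricting the supremum to $\mathcal K$ gives

$$\Psi(Y+\tau\xi)\ge\Psi(Y)-5\ell^3+2\tau\sup_{\Delta\in\mathcal K}\sum_t\xi_t^\top\big(r_t(0)-r_t(\Delta)\big)-\tau^2\sup_{\Delta\in\mathbb D}\Big|\sum_t\xi_t^\top N_t(\Delta)\xi_t\Big|.$$

Using Lemma A.1 once more, the supremum over $\mathcal K$ has expectation at most $C\ell^6\sqrt d$. Its conditional expectation given the data is nonnegative. Under (R3) it is at least $c\sqrt T\operatorname{gw}(\mathcal K)$, by the Sudakov–Fernique inequality. Markov's inequality now gives $\operatorname{gw}(\mathcal K)\le\ell^7\eta$ w.h.p.

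*Step 4: leaving one task out.* Let $\mathcal K_t=\{U:F^{(t)}(U)\le\inf F^{(t)}+4\ell^3\}$. By (R1) and Step 2, w.h.p.

$$\{F\le V+3\ell^3\}\subset\mathcal K_t\subset\mathcal K\quad\text{for all }t.$$

The set $\mathcal K_t$ is independent of $Z_t$. Whenever $\mathcal K_t\subset\mathbb D$ and $\operatorname{gw}(\mathcal K_t)\le\ell^7\eta$, Gaussian concentration for each entry of $Z_t\Delta$ gives

$$\sup_{\Delta\in\mathcal K_t}\|Z_t\Delta\|\le C(\ell^7\eta+\delta_0\sqrt\ell)\le\kappa$$

with conditional probability at least $1-T^{-2}$. A union bound proves (R2) with $3\ell^3$ in place of $3$. Replacing one pair changes $F$ by at most $\ell^3$ everywhere, so (R2) survives the replacement. ∎

We next use the *shear identity*. For $\lambda\in\mathbb R$, and $\theta\in\mathbb R^d$ with $1+\lambda e_j^\top\theta\ne0$,

$$y-(X+\lambda ye_j^\top)\frac{\theta}{1+\lambda e_j^\top\theta}=\frac{y-X\theta}{1+\lambda e_j^\top\theta}. \tag{A.1}$$

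Rescaling one row of $\Theta$ preserves the rank constraint. Thus (A.1) converts any feasible point into a feasible point for the data with one design sheared.

Define $\Omega$ as the event that the data are regular, (1.2) has a unique solution, and every residual $\hat r_t=y_t-X_t\hat\theta_t$ is nonzero.

**Proposition A.4.** *Lebesgue-almost every regular data set belongs to $\Omega$.*

*Proof.* By (F3), we may work on an open semialgebraic set where $V$ is a $C^2$ function of the data. If $\bar r$ is a limit point of the residuals of a minimizing sequence, then $V(X,Y+H)\le|\bar r+H|^2$ for all $H$, with equality at $H=0$. Hence the residuals of every minimizing sequence converge to $\hat r_t:=\frac12\nabla_{y_t}V$.

Suppose that $\hat r_t=0$ on a set of regular data of positive measure. By (F3), this set contains an open box, on which $V$ does not depend on $y_t$.

Fix $j\le s$ and take a minimizing sequence along which $e_j^\top\theta_t$ converges in $[-\infty,\infty]$. By (A.1), for all small $\lambda$, replacing $G_t$ by $G_t+\lambda y_te_j^\top$ does not increase $V$. Therefore $y_t^\top\nabla_{G_t}V=0$ on the box. Since $\nabla_{G_t}V$ does not depend on $y_t$, it vanishes. So $V$, and hence each $\hat r_i$, is independent of $(G_t,y_t)$ on the box.

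Now fix the remaining coordinates and vary $(G_t,y_t)$. By (R2), each minimizing sequence of $F$ eventually consists of matrices $\Delta_n\in\mathbb D$. For $i\ne t$ we have $r_i(\Delta_n)\to\hat r_i$. By (R3), all these sequences converge to a single $\Delta_\infty$ that does not depend on $(G_t,y_t)$. For almost every pair, $[G_t+Z_t\Delta_\infty,\ y_t]$ has rank $s+1$. Then $\hat r_t=r_t(\Delta_\infty)\ne0$, a contradiction.

We may therefore assume that all $\hat r_t\neq0$. If $|e_j^\top\theta_t|\to\infty$ along a minimizing sequence for some $j\le d$, then (A.1) shows that every nonzero shear lowers $V$ by at least $|\hat r_t|^2$. This contradicts continuity. Minimizing sequences are thus bounded, and a solution exists. Every solution satisfies $\nabla_{X_t}V=-2\hat r_t\theta_t^\top$, which determines $\theta_t$. ∎

*Proof of Theorem 3.1.* The data have a density, so Propositions A.3 and A.4 give $\mathbb P(\Omega)\to1$. By (R2), every $s$-dimensional subspace containing the rows of $\hat\Theta$ belongs to $\mathbb D$. If the rank were below $s$, one such subspace would contain $e_d$, which is impossible. So the row space is some $\hat\Delta\in\mathbb D$, and $\sin\angle(\hat B,B^*)\le\|\hat\Delta\|\le\delta_0$. ∎

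### A.2 Proof of Theorem 3.2

On $\Omega$, write $\hat\theta_t=(\hat w_t,\hat\Delta\hat w_t)$, so that $|\hat w_t|\le|\hat\theta_t|\le2|\hat w_t|$.

#### The upper bound

**Lemma A.5.** *For all $R>0$, $\ \mathbb P(\Omega,\ |\hat w_t|>R\mid\mathcal F_t)\le\ell^C(\eta+1/R)^k/R$.*

*Proof.* Fix $\mathcal F_t$ and $y_t\neq0$ with $|y_t|^2\le\ell^3$. Decompose $G_t$ into the row $y_t^\top G_t/|y_t|$ and its $(m-1)\times s$ component $A$ orthogonal to $y_t$. The fitted vector has norm at most $|y_t|$. On the event in question, (R2) therefore gives

$$\sigma_{\min}(A)\le\sigma_{\min}(G_t)\le\kappa+|y_t|/R.$$

By (F1), such matrices $A$ have Gaussian measure at most $C(\kappa+|y_t|/R)^k$.

Also, $|\hat w_{t,j}|>R/\sqrt s$ for some $j$. Consider a line $G_t+\lambda y_te_j^\top$, along which $A$ is constant. Suppose that $\Omega$ and this inequality hold at two points with $|\lambda-\lambda'|>2\sqrt s/R$. Since the residuals are nonzero, (A.1) gives both $V(\lambda')<V(\lambda)$ and $V(\lambda)<V(\lambda')$, which is impossible.

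Hence, given the other entries, the $j$th entry of $y_t^\top G_t/|y_t|$ lies in a set of diameter at most $2\sqrt s\,|y_t|/R$. Sum over $j$, use the density bound, and integrate over $|y_t|^2\le\ell^3$. ∎

Integrating this tail bound gives

$$\mathbb E\big[|\hat w_t|^2;\ \Omega,\ |\hat w_t|\le R\ \big|\ \mathcal F_t\big]\le\ell^C(1+\eta^kR). \tag{A.2}$$

Call a family $(w_i)$ *tame* if, after removing at most $d/\ell^2$ indices,

$$\max_i|w_i|\le\ell^{C_1}/\eta\qquad\text{and}\qquad\sum_i|w_i|^2\le\ell^{C_1}T.$$

By Lemma A.5, the expected number of tasks with $|\hat w_i|>\ell^{C+3}/\eta$ on $\Omega$ is $O(T\eta^{k+1}/\ell^3)=O(d/\ell^3)$. Together with (A.2) and Markov's inequality, this gives, for a large constant $C_1$,

$$\mathbb P\big(\Omega,\ (\hat w_i)_i\text{ is not tame}\big)\to0. \tag{A.3}$$

Because these estimates are conditional, (A.3) also holds for $(\hat w_i)_{i\ne t}$ conditionally on any event determined by $(G_t,y_t)$.

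#### The lower bound

The main step is the following comparison.

**Proposition A.6.** *There is a deterministic set $S$ of pairs $(G,y)$ with $|y|^2\le2$ such that $S_t=\{(G_t,y_t)\in S\}$ has probability at least $c\rho^{k+1}$, and the following holds. For $M\in(0,\infty]$, let $\mathcal M_t$ be the event that $\Omega$ holds, $(\hat w_i)_{i\ne t}$ is tame, and $\max_{i\ne t}|\hat w_i|\le M$. Then for all $R\ge1/\rho$,*

$$\mathbb P\big(\mathcal M_t,\ |\hat w_t|>R\big)\ge\ell^{-C_2}\,\frac{\eta^k}{R}\,\big[\mathbb P(\mathcal M_t\mid S_t)-o(1)\big].$$

*The constant $C_2$ and the $o(1)$ term do not depend on $t$, $M$ or $R$.*

*Proof.* Let $\Omega_t$ be the event that the data are regular for every value of $(G_t,y_t)$ with $|y_t|^2\le\ell^3$. It is determined by $\mathcal F_t$ and has high probability by Proposition A.3. Condition on $\mathcal F_t$ in $\Omega_t$. By Proposition A.4 and Fubini's theorem, we may assume that almost every such value gives data in $\Omega$. Write $(G,y)=(G_t,y_t)$.

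*Step 1: summarizing the other tasks.* For a tuple $(\Delta,(w_i)_{i\ne t})$, put

$$Q=Z_t\Delta,\qquad h=\sum_{i\ne t}|y_i-(G_i+Z_i\Delta)w_i|^2-\inf F^{(t)}.$$

Let $\mathcal C$ be the set of tuples with $h<3$. Applying (R2) with $y=0$ shows that $\inf_{\mathcal C}h=0$ and that $\|Q\|\le\kappa=\rho/\ell$ on $\mathcal C$. It also shows that, for $|y|^2\le2$, problem (1.2) is equivalent to

$$\min_{\mathcal C\times\mathbb R^s}\ h+|y-(G+Q)w|^2. \tag{A.4}$$

Separate the first columns as $G=[g,G']$ and $Q=[q,Q']$. For $u\in\mathbb R^{s-1}$ let $v(u)=(1,u)$. When $s=1$, the objects $u,G',Q'$ are absent. For $x=(z,u)\in\mathbb R^m\times\mathbb R^{s-1}$, define

$$\Lambda(x)=\sup_{\mathcal C}\ \big[2z^\top Qv(u)/\rho-h\big].$$

This function is semialgebraic and does not depend on $(G,y)$. The bound on $Q$ gives $|\Lambda(x)|\le(1+|x|^2)/\ell$ and a local Lipschitz constant at most $C(1+|x|)/\ell$. It also shows that $\Lambda(x)+|x|^2/\ell$ is convex.

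*Step 2: a large contact set.* Let $\Gamma$ be the set of $x$ for which some vector $p$ satisfies

$$\Lambda(x')\le\Lambda(x)+p^\top(x'-x)+|x'-x|^2\quad\text{for all }x'. \tag{A.5}$$

Semiconvexity makes $\Lambda$ differentiable at these points, with $p=\nabla\Lambda(x)$. Put $\varphi(x)=x-\nabla\Lambda(x)/2$ on $\Gamma$, and let $\psi(x)=|x|^2-\Lambda(x)$. For $x,x'\in\Gamma$ and any $x''$,

$$\psi(x')+2\varphi(x')^\top(x''-x')\le\psi(x'')\le\psi(x)+2\varphi(x)^\top(x''-x)+(1+1/\ell)|x''-x|^2.$$

Take $x''=x+(\varphi(x')-\varphi(x))/(1+1/\ell)$, and add the resulting inequality to the one with $x$ and $x'$ exchanged. This shows that $\varphi$ is $(1+1/\ell)$-Lipschitz. Hence $\nabla\Lambda$ is $6$-Lipschitz on $\Gamma$.

Let $\mathbb B$ be the closed ball of radius $c_0$ around $(e_m/10,\,0)$, where $c_0$ is a small constant. For any $b$, a maximizer of $\Lambda(x)-|x-b|^2$ lies in $\Gamma$ and has $\varphi(x)=b$. By the Lipschitz bound on $\Lambda$, the set $\varphi(\Gamma\cap\mathbb B)$ therefore contains the concentric ball of radius $c_0-C/\ell$. It follows that

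$$\operatorname{vol}(\mathbb B\setminus\Gamma)\le C/\ell. \tag{A.6}$$

By Kirszbraun's theorem and projection onto a ball, extend $\nabla\Lambda$ from $\Gamma\cap\mathbb B$ to a $6$-Lipschitz field $p=(p_z,p_u)$ on $\mathbb B$ with $|p|\le C/\ell$.

*Step 3: constructing data with a prescribed optimum.* Define

$$D(a,u,z)=2z^\top\big(ay-Gv(u)/\rho\big)-a^2|z|^2-\Lambda(z,u).$$

If $w=v(u)/(\rho a)$, then the inequality $|r|^2\ge2az^\top r-a^2|z|^2$ gives

$$h+|y-(G+Q)w|^2\ge D(a,u,z)\quad\text{for all }z\text{ and all tuples in }\mathcal C. \tag{A.7}$$

With $p$ in place of $\nabla\Lambda$, the stationarity equations of $D$ are

$$2z^\top y-2a|z|^2=0,\qquad-\frac2\rho G'^\top z-p_u=0,\qquad2ay-\frac2\rho Gv(u)-2a^2z-p_z=0. \tag{A.8}$$

Let $\omega$ denote the first $m-1$ rows of $[y,G']$. Let $\mathbb O$ be the ball of radius $c_0$ around the first $m-1$ rows of $[e_1,\dots,e_s]$. Given $\omega\in\mathbb O$, $a\in(0,2]$ and $x\in\mathbb B$, equations (A.8) determine in turn $y_m$, the last row of $G'$, and $g$. This defines a Lipschitz map $\Phi_\omega$ from $(a,x)$ to those $m+s$ entries. For the resulting data, $y_0:=y-az$ satisfies

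$$y_0\perp z,\qquad[y_0,G']=[e_1,\dots,e_s]+O(c_0+1/\ell). \tag{A.9}$$

In particular $|y|^2\le2$, and $(G,y)$ lies in a fixed bounded set.

**Claim.** *If also $x\in\Gamma$, then the solutions of (A.4) are exactly the maximizers in the definition of $\Lambda(x)$, paired with $w=v(u)/(\rho a)$. Their residual on task $t$ is $az$.*

Along a maximizing sequence for $\Lambda(x)$, every limit point of $2Qv(u)/\rho$ is a subgradient of $\Lambda(\cdot,u)$ at $z$, and so equals $p_z$. By (A.8), the residual at the stated $w$ tends to $az$. The objective tends to

$$D_0:=D(a,u,z)=a^2|z|^2+z^\top p_z-\Lambda(x)<1/10.$$

Now consider a competitor $\tilde w$. If $|\tilde w_1|<1/(4\rho)$, write $\tilde w=\tilde w_1v(u)+(0,w')$. By (A.8) and (A.9),

$$|\tilde w_1(G+Q)v(u)|\le\tfrac12+O(c_0+1/\ell),\qquad\operatorname{dist}\big(y,\operatorname{col}(G'+Q')\big)\ge1-O(c_0+1/\ell).$$

Its objective is therefore at least $1/5>D_0$.

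Otherwise $\tilde w=v(u+\rho\beta)/(\rho\tilde a)$ for some $\beta$ and some $\tilde a=a+\alpha$ with $0<|\tilde a|\le4$. Expanding $D$ and using (A.8) and (A.5) gives, for every $\zeta$,

$$D(\tilde a,u+\rho\beta,z+\zeta)-D_0\ge2\zeta^\top(\alpha y_0-G'\beta)-|\alpha z+\tilde a\zeta|^2-|\zeta|^2-\rho^2|\beta|^2.$$

Choose $\zeta=P_{z^\perp}(\alpha y_0-G'\beta)/17$. By (A.9) and $|z|\le1/10+c_0$,

$$D(\tilde a,u+\rho\beta,z+\zeta)-D_0\ge\frac{|P_{z^\perp}(\alpha y_0-G'\beta)|^2}{17}-\alpha^2|z|^2-\rho^2|\beta|^2\ge\frac{\alpha^2+|\beta|^2}{25}. \tag{A.10}$$

By (A.7), the optimal value is $D_0$, and every solution has $\alpha=0$ and $\beta=0$. Equality in (A.7) then forces its tuple to be a maximizer for $\Lambda(x)$. Conversely, a maximizer is a constant maximizing sequence and so attains $D_0$. This proves the claim.

*Step 4: curvature.* Let $E$ be the set of $x\in\Gamma\cap\mathbb B$ for which $\Lambda(x)$ has a maximizer with $(w_i)_{i\ne t}$ tame and $\max_{i\ne t}|w_i|\le M$. We show that

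$$\nabla_z^2\Lambda(x)\succeq\ell^{-C}I\quad\text{for almost every }x\in E. \tag{A.11}$$

Take such a maximizer, and let $J$ be its set of removed indices. Integrating (R4) over the level sets of the weights $|w_i|^2$ gives

$$\Big\|\sum_{i\notin J\cup\{t\}}|w_i|^2Z_i^\top Z_i\Big\|\le C\big(d\,\ell^{2C_1}/\eta^2+\ell^{C_1+1}T\big)\le H:=\ell^CT.$$

The maximizer has $h\le C/\ell$. For small $b\in\ker Z_J$, we may therefore replace $\Delta$ by $\Delta\pm be_1^\top$, keep all $w_i$, and remain in $\mathcal C$. These two competitors give

$$\Lambda(z+\zeta,u)+\Lambda(z-\zeta,u)-2\Lambda(z,u)\ge4\zeta^\top Z_tb/\rho-2H|b|^2.$$

Take $b=P_{\ker Z_J}Z_t^\top\zeta/(\rho H)$ with $\zeta$ small. Property (R4) for $J\cup\{t\}$ gives $|P_{\ker Z_J}Z_t^\top\zeta|^2\ge d|\zeta|^2/2$. The right side is then at least $d|\zeta|^2/(\rho^2H)\ge\ell^{-C}|\zeta|^2$. This proves (A.11).

*Step 5: the Jacobian.* Differentiate (A.8) implicitly. Its derivative in the $m+s$ data entries is block triangular, with absolute determinant of order $\rho^{-(m+s-1)}$. Let $\mathsf J$ be its derivative in $(a,u,z)$, with the $u$-rows and $u$-columns multiplied by $\rho$. The entries of $\mathsf J$ are bounded, so almost everywhere

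$$|\det\mathrm d\Phi_\omega|\asymp\rho^{m+s-1}\rho^{-2(s-1)}|\det\mathsf J|=\rho^{k+1}|\det\mathsf J|\le C\rho^{k+1}. \tag{A.12}$$

By (F3), almost every $x\in E$ has a neighborhood on which $\Lambda$ is $C^2$ and $p=\nabla\Lambda$. At such a point, $\mathsf J$ is the Hessian at zero of

$$(\alpha,\beta,\zeta)\mapsto D(a+\alpha,u+\rho\beta,z+\zeta).$$

By (A.11), its $\zeta$-block is at most $-\ell^{-C}I$. The Schur complement of this block is obtained by maximizing the quadratic form over $\zeta$. The choice of $\zeta$ in (A.10) is linear in $(\alpha,\beta)$, so the Schur complement is at least $\frac2{25}I$. Hence

$$|\det\mathrm d\Phi_\omega|\ge\ell^{-C}\rho^{k+1}\quad\text{almost everywhere on }(0,2]\times E.$$

The claim shows that $\Phi_\omega$ is injective on this set, because the solution determines $(a,u)$ and its residual then determines $z$. If $a<1/(\rho R)$, this solution has $|w|>R$. Apply the area formula and integrate over $\omega\in\mathbb O$. The density of $(G,y)$ is bounded below on bounded sets, so

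$$\mathbb P\big(\mathcal M_t,\ |\hat w_t|>R\mid\mathcal F_t\big)\ge\ell^{-C}\,\frac{\rho^k}{R}\operatorname{vol}(E). \tag{A.13}$$

*Step 6: bounding $\operatorname{vol}(E)$ from below.* Fix a constant $c_1$ much smaller than $c_0$. Let $S$ consist of the pairs satisfying

$$\|G'-[e_2,\dots,e_s]\|\le c_1,\qquad|y-e_1-e_m/10|\le c_1,\qquad g=-G'u^\circ+\rho n$$

for some $|u^\circ|\le c_1$ and some $n\perp\operatorname{col}(G')$ with $|n-e_1|\le c_1$. The vector $n$ ranges over $k+1$ dimensions, so $\mathbb P(S_t)\ge c\rho^{k+1}$.

Fix $(G,y)\in S$; its $\omega$ lies in $\mathbb O$. For $x\in\mathbb B$, define a continuous matrix $Q(x)=[q,Q']$ by

$$Q'=\frac{\rho\,zp_u^\top}{2|z|^2},\qquad q=\frac\rho2p_z-Q'u.$$

Then $\|Q(x)\|\le C\rho/\ell$. With $\tilde n=n+(q+Q'u^\circ)/\rho$ and $w=(w_1,w')$,

$$(G+Q(x))w=\rho w_1\tilde n+(G'+Q')(w'-w_1u^\circ).$$

The matrix $[\tilde n,G'+Q']$ is within $O(c_1+1/\ell)$ of $[e_1,\dots,e_s]$. So the least squares fit of $y$ on $G+Q(x)$ has coefficient $v(\bar u)/(\rho a)$ and residual $a\bar z$, where

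$$(a,\bar z,\bar u)=(1,\ e_m/10,\ 0)+O(c_1+1/\ell).$$

Thus $x\mapsto(\bar z,\bar u)$ maps $\mathbb B$ continuously into itself, and Brouwer's theorem gives a fixed point. At that point, the residual identity and the normal equations give (A.8). Every pair in $S$ therefore arises from some $\omega\in\mathbb O$ and $(a,x)\in(0,2]\times\mathbb B$.

If $\mathcal M_t$ holds for this pair and $x\in\Gamma$, the claim gives $x\in E$. By (A.6), (A.12), the area formula and the upper bound on the density,

$$\mathbb P(\mathcal M_t\mid S_t,\mathcal F_t)\le C\big(\operatorname{vol}(E)+1/\ell\big).$$

Combine this with (A.13) and average over $\mathcal F_t$, which is independent of $S_t$. The complement of $\Omega_t$ contributes to the $o(1)$ term. ∎

*Proof of Theorem 3.2.* Lemma A.5 gives the upper bound. For the lower bound, take $M=\infty$ in Proposition A.6. We have $\mathbb P(\Omega\mid S_t)\ge\mathbb P(\Omega_t)\to1$. The conditional form of (A.3) then gives $\mathbb P(\mathcal M_t\mid S_t)\to1$, which proves the bound. Integrating it over $R$ shows that the mean is infinite. ∎

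### A.3 Proof of Theorem 3.3

Note that $\mathcal R=T\eta^{2k}$.

*Upper bound.* By Lemma A.5 and a union bound, w.h.p.

$$\max_t|\hat w_t|\le R_+:=\ell^{C+1}\max\{T\eta^k,1/\eta\}.$$

Since $\eta^kR_+\le\ell^{C+1}(\mathcal R+\eta^{k-1})$, inequality (A.2) and Markov's inequality give

$$\|\hat\Theta\|_F^2/T\le\ell^C(1+\mathcal R)\quad\text{w.h.p.} \tag{A.14}$$

The upper bound follows because $\|\Theta^*\|_F^2/T$ converges to $\mathbb E|w_t^*|^2$.

*Lower bound when $\mathcal R\ge\ell^{C_2+1}$.* Apply Proposition A.6 with $M=R=T\eta^k/\ell^{C_2+1}$. This is allowed because $T\eta^{k+1}\ge\mathcal R$ implies $R\ge1/\eta$. The events $\mathcal M_t\cap\{|\hat w_t|>R\}$ are disjoint for different $t$. Summing their probabilities gives

$$\frac1T\sum_t\mathbb P(\mathcal M_t\mid S_t)\le\frac1\ell+o(1).$$

Let $\mathcal M$ be the event that $\Omega$ holds, $(\hat w_i)_{i\in[T]}$ is tame, and $\max_i|\hat w_i|\le R$. It is contained in every $\mathcal M_t$. The count $\nu=\sum_t\mathbf 1_{S_t}$ is binomial with mean at least $cT\rho^{k+1}\to\infty$. Therefore

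$$\frac1T\sum_t\mathbb P(\mathcal M_t\mid S_t)\ge\frac{\mathbb E[\nu\mathbf 1_{\mathcal M}]}{\mathbb E\nu}\ge\mathbb P(\mathcal M)-(\mathbb E\nu)^{-1/2}.$$

So $\mathbb P(\mathcal M)\to0$. By (A.3), w.h.p.

$$\max_t|\hat w_t|>T\eta^k/\ell^{C_2+1}.$$

Also $\max_t|w_t^*|\le\ell=o(R)$ w.h.p. Hence $\mathbf{Dist}_1\ge R^2/(4T)\ge\ell^{-C}\mathcal R$. Comparing the last display with (A.14) proves part (b).

*Lower bound when $\mathcal R<\ell^{C_2+1}$.* On $\Omega$, if $\sigma_{\min}(G_t)>2\kappa$, then $\hat w_t=(G_t+Z_t\hat\Delta)^+y_t$. The perturbation bound for pseudoinverses gives

$$|\hat w_t-w_t^\circ|\le C\kappa|y_t|/\sigma_{\min}(G_t)^2. \tag{A.15}$$

This tends to zero uniformly over the tasks with $\sigma_{\min}(G_t)\ge1$. The law of large numbers over those tasks gives $\mathbf{Dist}_1\ge c$ w.h.p., which suffices.

*Part (a).* Here $k\ge2$. By (F1),

$$\mathbb E\big[\sigma_{\min}(G_t)^{-4};\ \sigma_{\min}(G_t)>2\kappa\big]\le C/\kappa,\qquad\mathbb E\big[\sigma_{\min}(G_t)^{-2};\ \sigma_{\min}(G_t)\le2\kappa\big]\le C\kappa.$$

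For the ill-conditioned tasks, split according to whether $|\hat w_t|\le1/\eta$. By (F1) and Lemma A.5,

$$\mathbb E\big[|\hat w_t|^2;\ \Omega,\ |\hat w_t|\le R_+,\ \sigma_{\min}(G_t)\le2\kappa\big]\le C\kappa^3/\eta^2+\ell^C\eta^kR_+.$$

Combine these bounds with (R1), (A.15) and Markov's inequality. Using also (A.14) and $\|\hat\Delta\|\le\delta_0$, we obtain w.h.p.

$$\frac1T\sum_t|\hat\theta_t-B^*w_t^\circ|^2\le\ell^C(\eta+\mathcal R).$$

If $\mathcal R\le\ell^{-C-1}$, then $\eta\le T^{-1/(2k)}$ and the right side tends to zero. Finally, by the law of large numbers and the inverse Wishart mean,

$$\frac1T\sum_t|w_t^\circ-w_t^*|^2\to\sigma^2\,\mathbb E\operatorname{tr}(G_t^\top G_t)^{-1}=\frac{\sigma^2s}{k-1}.\qquad∎$$

### A.4 Proof of Corollary 3.4

Let $\mathbb T$ be the tangent space of the rank-$s$ matrices at $\hat\Theta$. At a nondegenerate fixed point, the derivative of $\mathcal H_s$ is $\mathcal SP_{\mathbb T}$, where $\mathcal S$ is symmetric on $\mathbb T$. Its eigenvalues are $1$ and $\sigma_i/(\sigma_i\pm\sigma_j)$ for $i\le s<j$, in terms of the singular values of the matrix being truncated [19]. In particular, $\mathcal S\succeq I/2$.

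On $\mathbb T$, the Jacobian of the iteration is similar to

$$\mathcal S^{1/2}\Big(I-\frac\gamma mP_{\mathbb T}\mathcal A^*\mathcal A\Big)\mathcal S^{1/2}.$$

Testing against $\mathcal S^{-1/2}\Xi$ shows that it has an eigenvalue below $-1$ whenever some $\Xi\in\mathbb T$ satisfies $\gamma|\mathcal A(\Xi)|^2>3m\|\Xi\|_F^2$.

Let $t$ maximize $|\hat\theta_t|$, let $x^\top$ be the first row of $X_t$, and take $\Xi=\hat\Theta\hat\theta_tx^\top\in\mathbb T$. By Theorem 3.3(b) and (R4),

$$\frac{|\mathcal A(\Xi)|^2}{\|\Xi\|_F^2}\ge\frac{|x|^2|\hat\theta_t|^2}{\|\hat\Theta\|_F^2}\ge\ell^{-C}d.$$

The corollary follows after enlarging $C$. ∎
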